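# OPTIMAL ACCELERATION OF SUBGRADIENT PROJECTION WITHOUT LOSS OF MONOTONE APPROXIMATION, AND A BARRIER FOR NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subgradient projection moves every iterate closer to every point of the level set of a convex function. Momentum methods are faster but give up this property. In this paper, we show that the two can be combined. For a convex function with a nonempty level set in a Hilbert space, we propose a parameter-free algorithm in which every move is a relaxed projection, and the function is evaluated only along the resulting monotone sequence. It attains the rate $O(N^{-(1+3\nu)/2})$ whenever the gradient is $\nu$-Hölder continuous. If the minimum is zero and a Lipschitz constant of the gradient is known, a variant attains exactly the minimax error of deterministic first-order methods in high dimension. We also prove two limits for deterministic monotone methods. If the minimum value is unknown, their worst-case error on smooth convex functions is of order $1/N$. For nonexpansive mappings in high dimension, their worst-case residual is at least of order $(N\log N)^{-1/2}$, so they cannot achieve the rate $1/N$ of Halpern's iteration.

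**Index Terms—** monotone approximation, Fejér monotonicity, subgradient projection, acceleration, nonexpansive mapping, oracle complexity

## 1. INTRODUCTION

A sequence approximates a set monotonically, or is *Fejér monotone*, if its distance to each point of the set never increases. Subgradient projection [1] generates such a sequence for the level set of a convex function. This property underlies its use in convex feasibility [2], image recovery [3] and adaptive filtering [4]: whenever the iteration is interrupted, the latest estimate is the best one so far, whichever feasible point is the true signal.

Deeper monotone steps were designed in [5, 6] from quadratic lower bounds. Yamagishi and Yamada [7] made the design systematic by composing the function with an increasing function that preserves convexity, and they identified the best composition for quadratics. Their comparison concerns one step. Over $N$ steps, every constant multiple in $(0,4)$ of the standard step, including the best one of [7], has worst-case error $\Omega(1/N)$ already on quadratics [8]. Nesterov's method [9] has error $O(1/N^2)$, but it can overshoot. The basic question is therefore how fast monotone approximation can be.

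Earlier work gives partial answers. Alternated inertia [10], and aggregation of past cuts or gradients [11, 12, 13], retain forms of monotonicity, but their guarantees are not accelerated. For quadratics, a method of conjugate gradient type is both monotone and optimal [14]. The closest results are the accelerated level method [15] and the accelerated Polyak minorant method [16], which have the optimal orders. These generate an auxiliary sequence by projections. Their evaluation points and outputs, however, are averages for which monotonicity is not provided. To our knowledge, no method with the accelerated rate on all smooth convex functions has been shown to be monotone at these points.

The goal of this paper is to determine the cost of monotone approximation. The table gives the worst-case errors of deterministic methods after $N$ evaluations, in sufficiently high dimension. The last column is the subject of this paper.

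| Problem | Unrestricted methods | Monotone methods |
|---|---|---|
| Smooth convex function, minimum value known | $\Theta(N^{-2})$ | the same, including the constant (Theorem 2) |
| Smooth convex function, minimum value unknown | $\Theta(N^{-2})$ | $\Theta(N^{-1})$ (Proposition 3) |
| Nonexpansive mapping, fixed point residual | $\Theta(N^{-1})$ | $N^{-1/2}$ up to a factor $O(\sqrt{\log N})$ (Theorem 3) |

The first row uses the smoothness constant and matches the exact bound of [17, 18]. Theorem 1 needs no constants and applies to any nonempty level set. It also extends the comparison of [7] to whole trajectories: a better composition inherits every bound that the theorem gives for a worse one.

The last row separates all monotone methods from Halpern's iteration [19]. Lower bounds of order $N^{-1/2}$ were known for particular formats, such as Krasnosel'skiĭ–Mann iterations in normed spaces [20] and stationary linear schemes for monotone operators [21]. Theorem 3 allows unlimited memory and arbitrary adaptive coefficients.

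Finally, we apply the proposed algorithm to the boosting problem considered in [7].

## 2. PRELIMINARIES

Let $\mathcal H$ be a real Hilbert space. We write $P_K$ for the projection onto a nonempty closed convex set $K$, $d(x,K)$ for the distance to $K$, and $t_+:=\max\{t,0\}$. For $y,z\in\mathcal H$, put
$$H(y,z):=\{u\in\mathcal H\mid\langle y-z,u-z\rangle\le0\}.$$
This is a half-space if $y\ne z$, and it is $\mathcal H$ otherwise.

A *method* is a deterministic rule that chooses $y_{k+1}$ from the evaluations made at $y_0,\dots,y_k$, and outputs $y_N$. An evaluation returns the value and a subgradient of a function, or the value of a mapping. A method is *monotone* on a class of problems if, for every problem in the class and every solution $u$,
$$\|y_{k+1}-u\|\le\|y_k-u\|\qquad(0\le k<N).$$
Thus evaluations at trial points outside the monotone sequence are not allowed.

**Fact 1 ([22]).** *Let $C\subset K$ be nonempty closed convex sets.*

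1. *If $y'=y+\tau(P_Ky-y)$ with $\tau\in[0,1]$, then*
$$\|y'-u\|^2+\|y'-y\|^2\le\|y-u\|^2\qquad(\forall u\in C).\tag{1}$$
2. *A sequence that is Fejér monotone with respect to $C$, and whose weak cluster points all lie in $C$, converges weakly.*

Inequality (1) is the 1-strongly attracting property used in [7]. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Fact 2 ([22]).** *If $f$ is convex and $L$-smooth on $\mathcal H$, then for all $x,y$,*
$$f(x)\ge f(y)+\langle f'(y),x-y\rangle+\frac1{2L}\|f'(x)-f'(y)\|^2 .$$

We use the standard parameters
$$\theta_{-1}:=0,\qquad \theta_k:=\frac{1+\sqrt{1+4\theta_{k-1}^2}}2,\qquad \tilde\theta_N:=\frac{1+\sqrt{1+8\theta_{N-1}^2}}2 .$$
They satisfy $\theta_0=1$, $\theta_k^2-\theta_k=\theta_{k-1}^2$, $\theta_k\ge(k+2)/2$ and $\tilde\theta_N^2-\tilde\theta_N=2\theta_{N-1}^2$.

**Fact 3 ([18]).** *Let $n\ge N+2$ and $L,R>0$. For every method on $\mathbb R^n$, there is an $L$-smooth convex $f$ with a minimizer within distance $R$ of $y_0$ such that $f(y_N)-\min f\ge LR^2/(2\tilde\theta_N^2)$.*

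The functions in [18] are isometric copies of one function. They have the same minimum, so Fact 3 remains true when $\min f=0$ is known in advance.

## 3. DESIGN OF ACCELERATED MONOTONE APPROXIMATION TO THE LEVEL SET

### 3.1. Key observation for proposed design

In this section, $f:\mathcal H\to\mathbb R$ is continuous and convex, $f'(y)$ is a selected subgradient at $y$, and $C:=\mathrm{lev}_{\le0}f=\{x\mid f(x)\le0\}$ is nonempty.

Besides the current point $y$, we store a point $z$ such that $C\subset H(y,z)$. Moving from $y$ toward $z$ is then safe. Analyses of accelerated methods usually track $\|z-u\|^2$. We instead track
$$\Phi_u(y,z):=\|y-u\|^2-\|y-z\|^2=\|z-u\|^2+2\langle y-z,z-u\rangle .$$
This quantity obeys the inequality needed for acceleration, even when $z$ is recomputed as a projection of the moving iterate.

**Proposition 1.** *Let $\|n\|=1$, $0\le s\le p$ and $\tau\in[0,1]$. Suppose that $C$ is contained in both $H(y,z)$ and $\Lambda:=\{u\mid p+\langle n,u-y\rangle\le0\}$. Define*
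$$x':=y-sn,\qquad z':=P_{H(y,z)\cap\Lambda}(x'),\qquad y':=x'+\tau(z'-x'),\tag{2}$$
*and let $w:=p+\langle n,z-y\rangle$. Then:*

1. *Both moves $y\to x'$ and $x'\to y'$ satisfy (1), and $C\subset H(y',z')$.*
2. *For every $u\in C$ and every $t\ge s$,*
$$\|z'-u\|^2\le\Phi_u(y',z')\le\Phi_u(y,z)-2tw+t^2.\tag{3}$$

*Proof.* We have $P_\Lambda y=y-pn$, so Fact 1 applies to both moves. The projection inequality gives $\langle x'-z',z'-u\rangle\ge0$ for $u\in C$. Since $y'-z'=(1-\tau)(x'-z')$, we obtain $C\subset H(y',z')$ and
$$\|z'-u\|^2\le\Phi_u(y',z')\le\Phi_u(x',z')=\Phi_u(y,z')-2s\langle n,z'-u\rangle .$$
Because $z'\in H(y,z)$, we have $\|y-z'\|^2\ge\|y-z\|^2+\|z-z'\|^2$. Hence
$$\Phi_u(y,z')\le\Phi_u(y,z)-\|z-z'\|^2 .$$
Let $\sigma:=-p-\langle n,z'-y\rangle$, which is nonnegative since $z'\in\Lambda$. From $u\in\Lambda$ we get $\langle n,z'-u\rangle\ge-\sigma$. Moreover $\langle n,z-z'\rangle=w+\sigma$, so
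$$\|z-z'\|^2\ge(w+\sigma)^2\ge2t(w+\sigma)-t^2 .$$
Combining these estimates gives $\Phi_u(y',z')\le\Phi_u(y,z)-2tw+t^2-2(t-s)\sigma$, which proves (3). ∎

### 3.2. Proposed algorithm

**Algorithm 1.** Set $x_0=y_0=z_0\notin C$. For $k=0,1,\dots$, stop if $f(y_k)\le0$; all later iterates are then defined to be $y_k$. Otherwise compute
$$n_k:=\frac{f'(y_k)}{\|f'(y_k)\|},\qquad p_k:=\frac{f(y_k)}{\|f'(y_k)\|},\qquad w_k:=p_k+\langle n_k,z_k-y_k\rangle,\qquad s_k:=\min\Big\{p_k,\frac{(w_k)_+}{\theta_k}\Big\}.$$
With $\Lambda_k:=\{u\mid p_k+\langle n_k,u-y_k\rangle\le0\}$, set
$$\begin{aligned}
x_{k+1}&:=y_k-s_kn_k,\\
z_{k+1}&:=P_{H(y_k,z_k)\cap\Lambda_k}(x_{k+1}),\\
y_{k+1}&:=x_{k+1}+\theta_{k+1}^{-1}(z_{k+1}-x_{k+1}).
\end{aligned}\tag{4}$$

The first line of (4) is a relaxed subgradient projection. The second is a projection onto two half-spaces. If the projection onto one of them lies in the other, it is the answer; otherwise one solves a $2\times2$ linear system. An iteration therefore costs one evaluation and a fixed number of vector operations.

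**Theorem 1.** *Let $R:=d(x_0,C)$, and let $B$ be a closed ball that contains $x_0$ and is centered at a point of $C$. Algorithm 1 has the following properties.*

1. *Every move in the sequence $y_0,x_1,y_1,x_2,\dots$ satisfies (1). If $y_k\notin C$, then $\|y_{k+1}-u\|<\|y_k-u\|$ for all $u\in C$.*
2. *Let $\varphi$ be convex and strictly increasing on an interval containing the range of $f$, differentiable at its positive points, with $\varphi(0)=0$. Put $F:=\varphi\circ f$ and $F'(y):=\varphi'(f(y))f'(y)$. Suppose that, for some $\nu\in[0,1]$ and $M\ge0$,*
$$F(x)\le F(y)+\langle F'(y),x-y\rangle+\frac{M}{1+\nu}\|x-y\|^{1+\nu}\qquad(x\in B,\ y\in B\setminus C).\tag{5}$$
*Then the sequence converges weakly to a point of $C$, and*
$$F(x_N)\le\frac{M(2R)^{1+\nu}}{(1+\nu)(N+1)^{(1+3\nu)/2}}\qquad(N\ge1).\tag{6}$$

*In particular, $f(x_N)\le2LR^2/(N+1)^2$ if $f$ is $L$-smooth.*

*Proof.* 1. Since $H(y_0,z_0)=\mathcal H$, Proposition 1 applies at every step by induction. Let $y_k\notin C$. If $s_k=0$, then $x_{k+1}=y_k\notin\Lambda_k$, so $y_{k+1}\ne x_{k+1}$. Thus at least one of the two moves is nonzero, and (1) gives strict decrease. In particular, all $x_k$ and $y_k$ lie in $B$.

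2. If the algorithm stops at some $k<N$, then $F(x_N)\le0$. Assume that it does not. Apply (3) with $u=P_Cx_0$ and $t=(w_k)_+\ge s_k$, and sum over $k$. This gives
$$\sum_{k<N}(w_k)_+^2\le R^2.\tag{7}$$

Put $\tau_k:=1/\theta_k$ and $\ell_k(x):=f(y_k)+\langle f'(y_k),x-y_k\rangle$. We have $y_k=(1-\tau_k)x_k+\tau_kz_k$, $\ell_k\le f$ and $\ell_k(z_k)=\|f'(y_k)\|w_k$. Therefore
$$f(y_k)\le(1-\tau_k)f(x_k)+\tau_k\|f'(y_k)\|w_k .$$
By the definition of $s_k$,
$$\ell_k(x_{k+1})=\big(f(y_k)-\tau_k\|f'(y_k)\|(w_k)_+\big)_+\le(1-\tau_k)f(x_k)_+ .$$
The tangent inequality for $\varphi$, followed by monotonicity, convexity and $\varphi(0)=0$, gives
$$F(y_k)+\langle F'(y_k),x_{k+1}-y_k\rangle\le\varphi(\ell_k(x_{k+1}))\le(1-\tau_k)F(x_k)_+ .$$
By (5) and $s_k\le\tau_k(w_k)_+$, we obtain
$$\theta_k^2F(x_{k+1})_+\le\theta_{k-1}^2F(x_k)_++\frac M{1+\nu}\theta_k^{1-\nu}(w_k)_+^{1+\nu}.\tag{8}$$
Summing, and using (7) with Hölder's inequality, yields
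$$\theta_{N-1}^2F(x_N)\le\frac M{1+\nu}\theta_{N-1}^{1-\nu}N^{(1-\nu)/2}R^{1+\nu}.$$
Since $\theta_{N-1}\ge(N+1)/2$, this proves (6).

As $\varphi$ is strictly increasing, (6) implies $\limsup f(x_N)\le0$. By weak lower semicontinuity, all weak cluster points of $(x_N)$ lie in $C$. Summing (1) shows that $\|y_N-x_N\|\to0$, and Fact 1 gives weak convergence. ∎

**Remark 1.**

1. The algorithm uses none of $\varphi,\nu,M,R,N$, so all the bounds (6) hold at once. Their orders are the optimal ones for unrestricted first-order minimization (see [23]). Recursions like (8) are familiar from [15, 16]. The new ingredient is Proposition 1, which secures (7) along a monotone sequence.
2. In [7], a composition $h_1$ is better than $h_2$ if $-h_1''/h_1'\ge-h_2''/h_2'$. This says that $\varphi=h_2\circ h_1^{-1}$ is convex. Hence Algorithm 1 run on $h_1\circ f$ satisfies (6) for $F=h_2\circ f$. Deeper cuts can be used even when the composition destroys smoothness.

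The *restarted* algorithm also evaluates $f(x_k)$. It starts a new run of Algorithm 1 from $x_k$ as soon as $f(x_k)$ is at most half the initial value of the current run, and it stops if $x_k\in C$. It is again monotone and parameter-free.

**Proposition 2.** *Suppose that the assumptions of Theorem 1-2 hold with $\nu=1$, $M>0$ and $\varphi(t)=t^q$ for $t\ge0$, where $1\le q\le2$. Suppose also that $F(x)\ge\frac\mu2d(x,C)^2$ on $B\setminus C$ for some $\mu>0$. Put $K:=\lceil4\sqrt{M/\mu}\rceil$. After $k$ iterations in total, the restarted algorithm satisfies*
$$d(x_k,C)^2\le\frac{2F(x_0)}\mu\,2^{-\lfloor k/K\rfloor}.$$

*Proof.* All runs stay in $B$. For a run started at $x$, the bound (6) after $K$ iterations is at most $4(M/\mu)F(x)/(K+1)^2\le F(x)/4$. Hence $f$ is halved within $K$ iterations. Each completed run at least halves $F$. The growth condition and the monotonicity of $d(x_k,C)$ give the claim. ∎

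### 3.3. Exact optimality

If the smoothness constant is known and the level is the minimum, monotonicity does not even cost a constant factor.

**Theorem 2.** *Let $f$ be convex and $L$-smooth with $\min f=0$, let $N\ge1$, and put $R:=d(x_0,C)$. Run Algorithm 1 with*
$$p_k:=\frac{f(y_k)}{\|f'(y_k)\|}+\frac{\|f'(y_k)\|}{2L},\qquad s_k:=\frac{\|f'(y_k)\|}{L},$$
*and use $\tilde\theta_N$ instead of $\theta_N$ when forming $y_N$. Then every move satisfies (1), and*
$$f(y_N)\le\frac{LR^2}{2\tilde\theta_N^2}\le\frac{LR^2}{(N+1)^2}.$$
*In $\mathbb R^n$ with $n\ge N+2$, no method, monotone or not, has a smaller worst-case error than the first bound.*

*Proof.* Dividing $f$ by $L$, we may assume $L=1$. We may also assume $f(y_k)>0$ for $k\le N$. Define $n_N,p_N,s_N,w_N,\Lambda_N$ by the same formulas, for the analysis only. Let $u:=P_Cx_0$.

Apply Fact 2 to $y_k$ and an arbitrary minimizer, in both orders. This gives $C\subset\Lambda_k$ and $f(y_k)\ge s_k^2/2$. The latter means $s_k\le p_k$. Thus Proposition 1 applies, and all moves satisfy (1).

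Put $e_0:=0$, $e_{k+1}:=f(y_k)-s_k^2/2$, and
$$\ell_k(x):=f(y_k)+s_k^2/2+\langle f'(y_k),x-y_k\rangle .$$
For $k\ge1$ we have $x_k=y_{k-1}-f'(y_{k-1})$, and Fact 2 with $(x,y)=(y_{k-1},y_k)$ reads $\ell_k(x_k)\le e_k$. Also $\ell_k(z_k)=s_kw_k$. Write $y_k=(1-\tau_k)x_k+\tau_kz_k$, where $\tau_k=1/\theta_k$ for $k<N$ and $\tau_N=1/\tilde\theta_N$. Since $\ell_k$ is affine and $\tau_0=1$,
$$f(y_k)+s_k^2/2\le(1-\tau_k)e_k+\tau_ks_kw_k\qquad(0\le k\le N).\tag{9}$$

For $k<N$, put $t_k:=2\theta_ks_k\ge s_k$. Multiplying (9) by $4\theta_k^2$ gives
$$4\theta_k^2e_{k+1}\le4\theta_{k-1}^2e_k+2t_kw_k-t_k^2 .$$
Adding (3) with $t=t_k$ shows that $4\theta_{k-1}^2e_k+\Phi_u(y_k,z_k)$ is nonincreasing. Hence
$$4\theta_{N-1}^2e_N+\|z_N-u\|^2\le R^2 .$$
Since $u\in\Lambda_N$, we have $w_N\le\|z_N-u\|$. Use (9) with $k=N$, maximize over $s_N$, and note that $1-\tau_N=2\theta_{N-1}^2\tau_N^2$. We obtain
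$$f(y_N)\le(1-\tau_N)e_N+\tfrac12\tau_N^2\|z_N-u\|^2\le\tfrac12\tau_N^2R^2 .$$
The second bound follows from $\tilde\theta_N\ge\sqrt2\,\theta_{N-1}$. Optimality follows from Fact 3. ∎

The parameters in Theorem 2 are those of the optimized gradient method [17]. The quantity $e_k$ comes from its analysis in [24].

### 3.4. Examples

**Example 1.** For the set $C=\{x\mid\|Ax-b\|^2\le\rho\}\ne\varnothing$, a square-root composition of [7] gives $f(x)=\|Ax-b\|-\sqrt\rho$. This function need not be smooth. Nevertheless, Theorem 1 with $\varphi(t)=(t+\sqrt\rho)^2-\rho$ gives
$$\|Ax_N-b\|^2-\rho\le\frac{4\|A\|^2R^2}{(N+1)^2}.$$

**Example 2.** Let $C_1,\dots,C_m$ be closed convex sets with nonempty intersection $C$, and put $f(x):=\big(\frac1m\sum_id(x,C_i)^2\big)^{1/2}$. Its subgradient projection is the extrapolated parallel projection of [25] (see also [3]). The function $f^2$ is $2$-smooth, so Theorem 1 with $\varphi(t)=t^2$ gives
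$$\frac1m\sum_{i=1}^md(x_N,C_i)^2\le\frac{4R^2}{(N+1)^2}.$$
This is an accelerated parallel projection algorithm that is monotone with respect to the whole intersection.

## 4. LIMITS OF MONOTONE APPROXIMATION

### 4.1. Unknown minimum value

By Fact 3 and [17], knowing the minimum value does not improve the worst case of unrestricted methods. For monotone methods it is decisive.

**Proposition 3.** *Consider $L$-smooth convex functions on $\mathbb R$ with a minimizer within distance $R$ of $y_0$, and with arbitrary minimum value. Every method that is monotone on this class has worst-case error at least $LR^2/(8N+2)$.*

*Proof.* Translate so that $y_0=R$, and put $\delta:=R/(4N+1)$. Let $f(x)=Lx^2/2$ for $|x|\le\delta$, and $f(x)=L\delta(|x|-\delta/2)$ otherwise.

Suppose that $y_0\ge\dots\ge y_k\ge\delta$, and put $c:=y_k-\delta$. The function $x\mapsto f(x-c)+L\delta c$ belongs to the class, has minimizer $c$, and gives the same evaluations as $f$ on $[y_k,\infty)$. Monotonicity therefore forces $y_{k+1}\in[y_k-2\delta,y_k]$. By induction, $y_N\ge(2N+1)\delta$. Hence $f(y_N)\ge L\delta^2(2N+\frac12)=LR^2/(8N+2)$. ∎

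Gradient descent with step $1/L$ is monotone and has error at most $LR^2/(4N+2)$ [26], so the order is sharp. The same family of functions is used in [26].

### 4.2. Nonexpansive mappings

Let $T$ be nonexpansive with a fixed point within distance $R$ of $y_0$. The iteration $y_{k+1}=(y_k+Ty_k)/2$ is monotone and satisfies $\|y_N-Ty_N\|\le2R/\sqrt{N+1}$. Halpern's iteration achieves $2R/(N+1)$ [19]. The next theorem shows that no monotone method improves the exponent of the former.

**Theorem 3.** *Let $N\ge1$ and $\dim\mathcal H\ge N+2$. There are a unit vector $y_0$ and a linear nonexpansive mapping $T$ with $\mathrm{Fix}(T)=\{0\}$ that have the following property. If a method is monotone on the class of nonexpansive mappings with a fixed point within distance $1$ of $y_0$, then its iterates for $T$ satisfy*
$$\min_{0\le k\le N}\|y_k-Ty_k\|\ge\frac1{90\sqrt{N(1+\log N)}}.$$

The proof has three steps. Monotonicity forces nonnegative coefficients (Lemma 1). These constrain the growth of the associated polynomials on the real axis (Lemma 2). That constraint prevents the residual from being small on the unit circle (Lemma 3).

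**Lemma 1.** *Let $\|y_0\|=1$, and let $T$ be nonexpansive with $T0=0$. A method as in Theorem 3 satisfies*
$$y_{k+1}=y_k-\sum_{j\le k}c_{kj}(y_j-Ty_j)\qquad\text{with some }c_{kj}\ge0 .$$

*Proof.* Let $v$ satisfy $\langle y_j-Ty_j,v\rangle\le0$ for all $j\le k$, and let $t>0$. Then
$$\|Ty_j-tv\|^2-\|y_j-tv\|^2=\|Ty_j\|^2-\|y_j\|^2+2t\langle y_j-Ty_j,v\rangle\le0 .$$
Thus the assignment $y_j\mapsto Ty_j$ $(j\le k)$, $0\mapsto0$, $tv\mapsto tv$ is well defined and nonexpansive. By Kirszbraun's theorem, it extends to a nonexpansive mapping of $\mathcal H$.

The method produces the same $y_0,\dots,y_{k+1}$ for this extension. Hence $\|y_{k+1}-tv\|\le\|y_k-tv\|$. Letting $t\to\infty$ gives $\langle y_k-y_{k+1},v\rangle\le0$. Farkas' lemma completes the proof. ∎

**Lemma 2.** *Let $Q_0=1$ and*
$$Q_{k+1}(\xi)=Q_k(\xi)+(\xi-1)\sum_{j\le k}c_{kj}Q_j(\xi),\qquad c_{kj}\ge0.\tag{10}$$
*Then $Q_k$ has degree at most $k$, has nonnegative coefficients in powers of $\xi-1$, and satisfies $Q_k(1)=1$. Moreover, $(\log Q_k(\xi))/(\xi-1)$ is nonincreasing on $(1,\infty)$.*

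*Proof.* Only the last assertion needs proof. It is equivalent to
$$(\xi-1)Q_k'\le Q_k\log Q_k\qquad\text{on }(1,\infty),$$
which holds for $k=0$. Assume it up to $k$, and put $D:=Q_{k+1}-Q_k\ge0$. Since $1\le Q_j\le Q_k$ for $j\le k$, differentiating (10) gives $(\xi-1)D'\le D+D\log Q_k$. Therefore
$$(\xi-1)Q_{k+1}'\le Q_{k+1}\log Q_k+D\le Q_{k+1}\log Q_{k+1}.$$
The last step uses $\log(Q_{k+1}/Q_k)\ge1-Q_k/Q_{k+1}$. ∎

For $0<\varepsilon\le1/2$, put $a:=e^{-\varepsilon}$ and
$$\|Q\|_\varepsilon^2:=\frac1{2\pi}\int_{-\pi}^{\pi}|Q(e^{i\omega})|^2\frac{1-a^2}{|e^{i\omega}-a|^2}\,d\omega .$$
The weight is the Poisson kernel at $a$, so $\|1\|_\varepsilon=1$.

**Lemma 3.** *Let $Q=Q_k$ be as in Lemma 2, with $k\le N$ and $\|Q\|_\varepsilon\le1$. Then*
$$r:=\|(\xi-1)Q\|_\varepsilon\ge\frac\varepsilon{12}\exp\Big(-2N\varepsilon^2\log\frac7\varepsilon\Big).$$

*Proof.* Apply the Poisson formula at $a$ to the polynomial $\xi^NQ(1/\xi)$. With the Cauchy–Schwarz inequality, this gives $Q(e^\varepsilon)\le e^{N\varepsilon}$. Hence
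$$\beta:=\frac{\log Q(e^\varepsilon)}{e^\varepsilon-1}\in[0,N].$$
Define
$$q(\xi):=\frac{\xi-1}{\xi-a}Q(\xi),\qquad V(\zeta):=\log|q(e^\zeta)|-\beta\operatorname{Re}\zeta .$$
The function $V$ is subharmonic on $\operatorname{Re}\zeta>-\varepsilon$. It satisfies $V(\zeta)\le\text{const}+N|\zeta|$ on $\operatorname{Re}\zeta\ge0$.

*Bounds on the real axis.* Let $t_0:=\varepsilon/\sqrt2$. Lemma 2 gives $\log Q(e^{t_0})\ge\beta(e^{t_0}-1)\ge\beta t_0$. Also $(e^{t_0}-1)/(e^{t_0}-a)\ge t_0/(t_0+\varepsilon)$. Thus
$$V(t_0)\ge\log(\sqrt2-1).\tag{11}$$
For $\varepsilon\le t\le1$, Lemma 2 gives $V(t)\le\beta(e^t-1-t)\le Nt^2$. For $t\ge1$, it gives $Q(e^t)\le Q(2)(e^t-1)^N\le e^{\beta+Nt}$, so that $V(t)\le Nt$. Hence
$$V(t)\le N\min\{t^2,t\}\qquad(t\ge\varepsilon).\tag{12}$$

*Harmonic majorization.* The function $\eta=\zeta/\sqrt{\varepsilon^2-\zeta^2}$ maps the slit half-plane $\{\operatorname{Re}\zeta>0\}\setminus[\varepsilon,\infty)$ conformally onto $\{\operatorname{Re}\eta>0\}$, and it sends $t_0$ to $1$. Since $1+\eta^2=\varepsilon^2/(\varepsilon^2-\zeta^2)$, the transplanted $V$ is bounded above except near $\eta=\pm i$, where it is at most $O(|\eta\mp i|^{-1/2})$.

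For $\delta>0$, subtracting the positive harmonic function $\delta\operatorname{Re}[(\eta-i)^{-3/4}+(\eta+i)^{-3/4}]$ therefore makes it bounded above. Apply the Poisson inequality at $\eta=1$, let $\delta\to0$, and return to the variable $\zeta$. We obtain
$$V(t_0)\le\int_{\mathbb R}V(i\omega)K_1(\omega)\,d\omega+\int_\varepsilon^\infty V(t)K_2(t)\,dt,\tag{13}$$
where
$$K_1(\omega)=\frac{\varepsilon^2}{\pi(\varepsilon^2+2\omega^2)\sqrt{\varepsilon^2+\omega^2}},\qquad K_2(t)=\frac{2\varepsilon^2}{\pi(2t^2-\varepsilon^2)\sqrt{t^2-\varepsilon^2}}.$$
Here $K_2$ counts both sides of the slit, and each kernel has mass $1/2$.

*The slit.* By (12) and $2t^2-\varepsilon^2\ge t^2$, the second integral in (13) is at most
$$\frac{2N\varepsilon^2}\pi\left(\int_\varepsilon^1\frac{dt}{\sqrt{t^2-\varepsilon^2}}+\int_1^\infty\frac{dt}{t\sqrt{t^2-\varepsilon^2}}\right)\le\frac{2N\varepsilon^2}\pi\Big(\log\frac2\varepsilon+\frac2{\sqrt3}\Big)\le N\varepsilon^2\log\frac7\varepsilon .$$

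*The imaginary axis.* Since $K_1$ is unimodal,
$$\sum_{j\in\mathbb Z}K_1(\omega+2\pi j)\le\max K_1+\frac1{2\pi}\int K_1=\frac1{\pi\varepsilon}+\frac1{4\pi}.$$
We also have $\int_{-\pi}^\pi|q(e^{i\omega})|^2d\omega=2\pi r^2/(1-a^2)$ and $1-a^2\ge5\varepsilon/4$. It follows that
$$\int_{\mathbb R}|q(e^{i\omega})|^2K_1(\omega)\,d\omega\le\frac{2r^2}{\varepsilon^2}.$$
By Jensen's inequality for the probability density $2K_1$, the first integral in (13) is at most $\frac12\log(2r/\varepsilon)$.

Together with (11), these estimates give
$$\log(\sqrt2-1)\le\frac12\log\frac{2r}\varepsilon+N\varepsilon^2\log\frac7\varepsilon .$$
The claim follows because $(\sqrt2-1)^2/2>1/12$. ∎

*Proof of Theorem 3.* Put $\lambda:=1+\log N$ and $\varepsilon:=1/(2\sqrt{N\lambda})$. Let $E$ be the space of real polynomials of degree at most $N+1$, with norm $\|\cdot\|_\varepsilon$. Identify $E$ isometrically with a subspace of $\mathcal H$, and let $y_0$ be the constant polynomial $1$.

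Define $T$ on $E$ as multiplication by $\xi$, followed by the $\|\cdot\|_\varepsilon$-orthogonal projection onto $E$. Set $T=0$ on $E^\perp$. Multiplication by $\xi$ is an isometry, so $T$ is nonexpansive. If $TQ=Q$, then the projection preserves the norm of $\xi Q$. Hence $\xi Q=Q$, and $Q=0$.

We have $TQ=\xi Q$ whenever $\deg Q\le N$. By Lemma 1 and induction, the iterates $y_0,\dots,y_N$ are polynomials satisfying (10). Monotonicity with respect to $0$ gives $\|y_k\|\le1$. Thus Lemma 3 applies, with $r=\|y_k-Ty_k\|$. Since $\lambda\le N$,
$$2N\varepsilon^2\log\frac7\varepsilon=\frac{\log(14\sqrt{N\lambda})}{2\lambda}\le\frac{\log14+\log N}{2\lambda}\le\frac{\log14}2 .$$
Therefore $r\ge1/(24\sqrt{14N\lambda})\ge1/(90\sqrt{N\lambda})$. ∎

## 5. APPLICATION TO BOOSTING

In [7], boosting is formulated as reducing the exponential loss $\sum_{i=1}^m\exp\langle a_i,x\rangle$ to a prescribed level $\rho\in(0,m)$. The logarithmic composition proposed there gives
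$$f(x)=\log\sum_{i=1}^m\exp\langle a_i,x\rangle-\log\rho .$$
Assume that $\|a_i\|\le G$, and that the data have margin $\gamma>0$: some unit vector $v$ satisfies $\langle a_i,v\rangle\le-\gamma$ for all $i$. Then $f(x+tv)\le f(x)-t\gamma$ for $t\ge0$. Hence $C\neq\varnothing$ and $d(x,C)\le f(x)_+/\gamma$.

By (1), the operator of [7] multiplies $d(x,C)^2$ by at most $1-\gamma^2/G^2$. This gives an iteration bound that is quadratic in $G/\gamma$. The proposed algorithm makes it linear.

**Proposition 4.** *Under these assumptions, let $\Delta:=\log(m/\rho)$ and $0<\eta<\Delta$. Started at $0$, the restarted algorithm reaches exponential loss at most $\rho e^\eta$ within*
$$\frac{7G}\gamma\sqrt\Delta+\Big\lceil\log_2\frac\Delta\eta\Big\rceil$$
*iterations. No move increases the distance to any weight vector whose loss is at most $\rho$.*

*Proof.* The Hessian of $f$ is a covariance matrix of the vectors $a_i$, so $f$ is $G^2$-smooth. For a run started at value $\Delta_j$, the bound (6) is at most $2G^2\Delta_j^2/(\gamma^2(N+1)^2)$. The run therefore ends within $1+2G\sqrt{\Delta_j}/\gamma$ iterations. Since $\Delta_j\le2^{-j}\Delta$, summing over $j<\lceil\log_2(\Delta/\eta)\rceil$ gives the bound. The last assertion is Theorem 1-1. ∎

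Linear dependence on $1/\gamma$ is known for momentum methods [27]. Proposition 4 obtains it together with monotone approximation, and without knowledge of $G$ or $\gamma$.

## 6. CONCLUSION

We showed that one stored half-space suffices to give subgradient projection the optimal accelerated orders on Hölder-smooth convex functions, while every move remains strongly attracting. When the minimum value and the smoothness constant are known, monotone approximation has no worst-case cost at all. Without the minimum value, or for general nonexpansive mappings in high dimension, no deterministic monotone method improves the classical exponent. Whether the factor $\sqrt{\log N}$ in Theorem 3 can be removed remains open.
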